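# The Price of Pooling: Entry-wise Low-Rank Matrix Estimation from Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $T$ uniformly sampled entries with noise level $\sigma$, a homogeneous $n\times n$ matrix of low rank can be estimated with entry-wise error about $\varepsilon=\sigma\sqrt{n/T}$. In reinforcement learning (RL), such samples come mixed with others that were selected in view of earlier rewards, and standard estimators pool them without regard to their order. We show that the additional samples can destroy the entry-wise guarantee of every such estimator, although each of them is an unbiased observation with fresh noise. For every fixed rank, we determine the minimax entry-wise error from pooled data up to a factor $n^{o(1)}$. It is
$$1\wedge\max_{L\ge0}\min\{\sigma^L\varepsilon,\ \sqrt n\,\varepsilon^{L+1}\}.$$
When $\sigma\ge n^{1/4}$, consistent estimation therefore takes about $\sigma^2n^{3/2}$ uniform samples instead of $\sigma^2n$. At constant noise, $n^{1/3}$ additional samples already make $ne^{\sqrt{\log n}/2}$ uniform samples insufficient, for rank-one reward matrices and for rank-two transition matrices. The Frobenius error is unaffected.

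## 1 Introduction

Algorithms for low-rank bandits and Markov decision processes act on individual entries of an unknown matrix, so they need estimates that are accurate in every entry. Stojanovic, Jedra and Proutiere [1] proved that a spectral method provides such estimates at a nearly optimal rate, despite the correlations created by repeated sampling and by Markov trajectories. In their models, the sampling rule is fixed in advance. Their bandit algorithm accordingly keeps sampling all arms uniformly, including those it has eliminated. This leaves out the correlation most characteristic of RL: a learner chooses what to observe from what it has seen.

For many purposes this correlation is harmless. The empirical mean of an arm has a confidence interval of nearly the usual width under any sampling rule [12]. The Frobenius error of low-rank least squares is also controlled by a martingale argument. One might expect the same of the entry-wise error, with independence being only a requirement of the leave-one-out proof technique.

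We study a favorable version of this question. The data contain $T$ uniform samples, which alone would give the optimal rate, together with further samples chosen by an unknown adaptive rule. No reward is altered or removed. The estimator receives the *pooled* data, that is, the observations without their order. This is all that is used by the spectral method, nuclear norm penalization, maximum likelihood, and their reweighted variants.

**Contributions.** 1) We determine the minimax entry-wise error from pooled data up to a factor $n^{o(1)}$ (Theorem 1). The standard arguments place it between $\varepsilon$ and $\sqrt n\,\varepsilon$, and neither bound is correct in general. Pooling multiplies the sample complexity by $\max_L\min\{\sigma^{2L},n^{1/(L+1)}\}$, which can be as large as $\sqrt n$ (Corollary 2). The lower bound is information-theoretic and holds at rank one.

2) We show that the obstruction persists in the constant-noise regime of [1], with very few adaptive samples (Theorem 3). The $n\,\mathrm{polylog}(n)$ sample complexities proved there, for reward matrices and for transition matrices under the generative model, do not extend to adaptive sampling for any estimator based on pooled data (Corollaries 4 and 5).

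3) We introduce two stopping rules that make different parameters produce the same unordered observations, and we compose them along the sampling graph. The matching upper bound comes from a constrained least-squares estimator.

**Notation.** We write $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. Rows and columns are both called *vertices*, and a sample of entry $(i,j)$ is an edge between row $i$ and column $j$. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the parameters $r,\chi,c_0$ below. All statements are for $n$ large enough in terms of these parameters.

## 2 Models and Objectives

Fix $r\ge1$, $\chi\ge4$ and $c_0>1$. Let $\mathcal M$ be the set of nonzero $n\times n$ matrices of rank at most $r$, with $\|M\|_\infty\le1$ and all nonzero singular values at least $n/\chi$. Up to scaling, these are the homogeneous matrices of [1]: their rank, condition number and incoherence are bounded. Throughout,
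$$\sigma\ge3,\qquad \sigma^2n\le T\le n^{c_0},\qquad d=\frac Tn,\qquad \varepsilon=\frac{\sigma}{\sqrt d}\le1,\qquad \Lambda=\log^6n .$$
Since $M$ is normalized, $\sigma$ is a noise-to-signal ratio. A large $\sigma$ describes effects of size $1/\sigma$ observed in unit noise.

**Model I: Reward matrices.** A *collector* produces observations $(i_t,j_t,y_t)$ adapted to a filtration $(\mathcal F_t)$, up to a stopping time $\tau\le T^2$. Here
$$y_t=M_{i_t,j_t}+\xi_t,\qquad \mathbb E[\xi_t\mid\mathcal F_{t-1},i_t,j_t]=0,\qquad |\xi_t|\le\sigma .$$
At least $T$ rounds are *exploration rounds*. Whether round $t$ is one of them is $\mathcal F_{t-1}$-measurable, and in such a round $(i_t,j_t)$ is uniform on $[n]^2$ given $\mathcal F_{t-1}$. The other rounds are arbitrary. This covers initial exploration phases as well as forced or randomized exploration. For a matrix $W$ we write $W_t=W_{i_t,j_t}$, and sums over $t$ run up to $\tau$.

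**Model II: Transition matrices.** The collector queries a generative model. It chooses a state $x_t$ and observes a next state drawn from $P_{x_t,:}$. In at least $T$ rounds, $x_t$ is uniform.

**Objective.** An estimator is *pooled* if it is a possibly randomized function of the multiset of observations. In Model II, this means that it depends on the transition counts. The minimax error $\mathcal R$ in Model I is the infimum of the $\eta$ for which some pooled estimator satisfies
$$\mathbb P(\|\widehat M-M\|_\infty>\eta)\le1/4$$
for every $M\in\mathcal M$, every collector and every admissible noise.

As in offline RL with an unknown behavior policy, the guarantee must hold for every pair of a matrix and a collector. The collectors in our lower bounds are tuned to the matrix. Some such uncertainty is necessary for a lower bound: if the collector is known and the reward law depends only on the entry, the multiset is a sufficient statistic.

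## 3 Matrix Estimation from Pooled Data

### 3.1 Reward matrices

We first define the estimator. Let $D=O(\log n)$ be the smallest integer with $(3/4)^D\le T^{-4}$, and let
$$\phi(x)=\mathrm{sign}(x)\,(1\wedge2|x|)^D .$$
A *row test* for $M'\in\mathcal M$ consists of a nonempty set $I$ of rows, a set $J$ of discarded columns, and vectors $(f_i)_{i\in I}$ in the row space of $M'$ with $\|f_i\|_2\le2\sqrt n$. Its weights are $W_{ij}=\mathbf 1_{\{i\in I,\,j\notin J\}}\phi(f_i(j))$. The matrix $M'$ *passes* the test if
$$\Big|\sum_tW_t(y_t-M'_t)\Big|\le C_1\sigma\sqrt{(|I|+|J|)\Big(1+\sum_t|W_t|\Big)\log n},\tag{1}$$
where $C_1$ is a large constant. Column tests are defined by transposition.

The estimator $\widehat M$ minimizes $\sum_t(y_t-M'_t)^2$ over the compact set of $M'\in\mathcal M$ that pass all their tests. If this set is empty, it returns a fixed element of $\mathcal M$. This estimator is pooled.

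For integers $L\ge0$, define
$$\Phi_L=\min\{\sigma^L\varepsilon,\ \sqrt n\,\varepsilon^{L+1}\}=\frac{\sigma^L\varepsilon}{\sqrt{1\vee(d^L/n)}},\qquad \Phi=\max_{L\ge0}\Phi_L .$$

**Theorem 1.** *Let $\Gamma=\exp(C\sqrt{\log n\log\log n})$ for a large enough constant $C$. Then*
$$\Gamma^{-1}(1\wedge\Phi)\le\mathcal R\le\Gamma\,(1\wedge\Phi).$$

*(i) The estimator $\widehat M$ attains the upper bound with probability at least $1-1/n$. On the same event, $\|\widehat M-M\|_F/n\lesssim\varepsilon\sqrt{\log n}$.*

*(ii) The lower bound holds for rank-one matrices, two-valued rewards whose law depends only on the sampled entry, and collectors that explore first and use $O(T)$ rounds in total.*

For the collectors in (ii), an estimator that knew the order could keep the first $T$ samples. It would then be in the setting of uniform sampling, where the entry-wise rate is $\varepsilon$ up to logarithms [1, 2]. The ratio $\Phi/\varepsilon$ is thus the price of pooling. For example, $\Phi=\max\{\varepsilon,\sqrt n\varepsilon^2\}$ when $T>n^2$, and $\Phi=\max\{\sigma\varepsilon,\sqrt n\varepsilon^3\}$ when $n^{3/2}<T\le n^2$.

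**Corollary 2** (Sample complexity). *Let*
$$T^\star=\sigma^2n\cdot\max_{L\ge0}\min\{\sigma^{2L},\ n^{1/(L+1)}\}.$$
*If $T\le T^\star/\Gamma^2$, then $\mathcal R\ge1/4$. If $T\ge\Gamma^4T^\star$, then $\mathcal R\le1/\Gamma$.*

The threshold $T^\star$ passes through infinitely many phases as the noise decreases.

| Noise level | $T^\star$ |
|---|---|
| $\sigma\ge n^{1/4}$ | $\sigma^2n^{3/2}$ |
| $n^{1/6}\le\sigma\le n^{1/4}$ | $\sigma^4n$ |
| $n^{1/12}\le\sigma\le n^{1/6}$ | $\sigma^2n^{4/3}$ |
| $n^{1/16}\le\sigma\le n^{1/12}$ | $\sigma^6n$ |
| $\sigma=n^{o(1)}$ | $\sigma^2n\exp\big((1+o(1))\sqrt{2\log n\log\sigma}\big)$ |

When $\sigma$ is constant, the factor $\Gamma$ hides the price of pooling. The next result covers this case, with much weaker collectors.

**Theorem 3.** *Let $L\ge1$ satisfy $d^{L+1}\le n^{0.31}$. Then*
$$\mathcal R\ge\tfrac14\min\{1,\ (\sigma-1)^L\varepsilon/\Lambda\}.$$
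*This holds for rank-one matrices, rewards in $\{\pm(\sigma-1)\}$, and collectors that make $(1+o(1))T$ exploration rounds followed by at most $n^{1/3}$ further rounds. In these further rounds the collector chooses only the row, and the column is uniform.*

**Corollary 4** (Homogeneous reward matrices). *If $\sigma=3$ and $T\le ne^{\sqrt{\log n}/2}$, then $\mathcal R\ge1/4$, already for the instances of Theorem 3.*

Together with Corollary 2, this shows that the sample complexity at $\sigma=3$ is $n\exp((\log n)^{1/2+o(1)})$.

### 3.2 Transition matrices under the generative model

Let $\mathcal P$ be the set of doubly stochastic $2n\times2n$ matrices of rank two, with entries in $[\frac1{4n},\frac3{4n}]$ and condition number at most $8$. With uniform queries only, the spectral method estimates these matrices from the transition counts with relative entry-wise error about $\sqrt{n/T}$ [1].

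**Corollary 5** (Homogeneous transition matrices). *Let $9n\le T\le ne^{\sqrt{\log n}/2}$. For every estimator $\widehat P$ based on the transition counts, there are $P\in\mathcal P$ and a collector, making $(1+o(1))T$ uniform queries and then at most $n^{1/3}$ adaptive queries, such that*
$$\mathbb P\big(\|\widehat P-P\|_\infty>1/(20n)\big)>1/4 .$$

### 3.3 Elements of the proofs

For the lower bounds, each vertex $z$ has a value $a_z$, and $M_{ij}=a_ia_j$. We hide a change in the value of one vertex, the root.

*Step 1: Stopping hides a change of order $\varepsilon$.* The $d$ samples at a vertex determine its value up to about $\varepsilon$. By deciding when to stop sampling this vertex, the collector can cancel any somewhat smaller change in the prior of its value (Lemma 11).

*Step 2: Noise amplifies what can be hidden.* A change $\Delta$ at a vertex can be absorbed by changes of size $\Delta/\sigma$ at its neighbors, with signs given by the observed rewards. After $L$ levels, the change is $\Delta/\sigma^L$. If $d^L>n$, a vertex in the last level has about $d^L/n$ parents, which costs a further factor $\sqrt{d^L/n}$. Equating the result with $\varepsilon$ gives $\Delta=\Phi_L$. Cycles of the sampling graph would reveal the change, so a second stopping rule removes their contribution (Lemma 12).

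*Step 3: The upper bound.* Suppose that $\widehat M$ is inaccurate on a set of vertices. Since it passes the tests on that set, it must have smaller errors on a much larger set (Lemma 13). Iterating this statement contradicts the Frobenius bound unless all errors are at most about $\Phi$.

## 4 Related Work

**Entry-wise matrix estimation.** The leave-one-out analyses of [3, 4] assume independent observations. The papers [1, 2] extend them to repeated sampling, and [1] to Markov trajectories, by Poisson approximation. Duan, Li and Xia [5] obtain nearly optimal entry-wise rates from $\epsilon$-greedy data. Their estimator processes the samples in order and uses the known propensities, so it is not pooled.

**Semi-random models.** Matrix completion with additional revealed entries is studied in [6, 7, 8], mainly from a computational viewpoint. Yang et al. [9] prove nearly optimal $\ell_\infty$ bounds for ranking when comparisons are added before any outcome is drawn. Our collectors see the outcomes of earlier samples.

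The closest model is that of Larsen, Pabbaraju and Shetty [11], who add correctly labeled points to a classification sample and shuffle the result. For VC classes, they show that particular learners degrade, while empirical risk minimization loses at most a logarithm. Moitra, Perry and Wein [10] used a construction on trees to show that apparently helpful changes move the threshold for community detection. We borrow this idea of a local tree construction. Here the information-theoretic loss is polynomial, and finding its exponent requires neighborhoods that are not trees.

**Adaptively collected data.** Optional stopping biases sample means [13], and the order of the data can be used to remove bias in linear regression [14]. Lattimore [15] proves that adaptive covariates force a dimension-dependent widening of confidence intervals relative to the realized design. In our setting the data contain a subsample that solves the problem, and the loss comes from being unable to locate it.

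Specifying a stopping rule by the mass that it stops and continues is a classical device from Skorokhod embedding [16]. The iteration in Step 3 is modeled on De Giorgi's method of level sets.

## 5 Conclusion and Perspectives

An entry-wise guarantee at the rate of uniform sampling cannot hold under arbitrary adaptive collection for any estimator that ignores how its samples were ordered. Algorithms for low-rank RL that reuse adaptive data must use the order, the propensities, or properties of their own sampling rule.

Three questions remain open. Our estimator is not computationally efficient. At constant noise, our bounds on $\log(T/n)$ differ by a factor of order $\sqrt{\log\log n}$. For transition matrices, we prove only a lower bound.

## A Preliminaries

### A.1 Uniform concentration

**Lemma 6.** *Let $k\ge1$, and let $\mathcal W\subset[-2,2]^{n\times n}$ be a deterministic family with a $T^{-2}$-net of size $n^{O(k)}$ in $\|\cdot\|_\infty$. With probability at least $1-n^{-3}$, every $W\in\mathcal W$ satisfies*
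$$\Big|\sum_tW_t\xi_t\Big|\lesssim\sigma\sqrt{k\Big(1+\sum_tW_t^2\Big)\log n},\tag{2}$$
$$\frac T{n^2}\|W\|_F^2\lesssim\sum_tW_t^2+k\log n.\tag{3}$$

*Proof.* Fix $W$. By Hoeffding's lemma, the process $\exp(\lambda\sum W_t\xi_t-\lambda^2\sigma^2\sum W_t^2/2)$ is a supermartingale for each $\lambda$. Hence, for $x,v>0$,
$$\mathbb P\Big(\Big|\sum_tW_t\xi_t\Big|\ge\sigma\sqrt{2vx},\ \sum_tW_t^2\le v\Big)\le2e^{-x}.$$

Let $\bar w=\|W\|_F^2/(4n^2)$. In an exploration round, $\mathbb E[e^{-W_t^2/4}\mid\mathcal F_{t-1}]\le e^{-\bar w/2}$, because $e^{-y}\le1-y/2$ on $[0,1]$. In any other round this expectation is at most $1$. Therefore $\sum_tW_t^2/4\ge T\bar w/2-x$ with probability at least $1-e^{-x}$.

Take $x=Ck\log n$, and a union bound over the net and over dyadic $v\in[1,8T^2]$. Since $\tau\le T^2$, passing to the net changes $\sum W_t\xi_t$ by at most $\sigma$ and the other quantities by $O(1)$. ∎

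We use the lemma for three kinds of families.

- **(F1)** The matrices $M'-M$ with $M'\in\mathcal M$, for $k=n$.
- **(F2)** The weights of the tests for the true matrix $M$ with $|I|+|J|=k$.
- **(F3)** The matrices supported on some $I\times J$ with $|I|+|J|=k$, and equal there to $\phi(F'_{ij})-\phi(F_{ij})$, where $F,F'$ have rank at most $r$ and entries bounded by $2\sqrt n$.

In each case there are $n^{O(k)}$ choices of sets. Once the sets are chosen, the family is an $n^{O(1)}$-Lipschitz image of $O(k)$ real parameters bounded by $n^{O(1)}$. So the required nets exist.

Let $\mathcal G$ be the event that (2) and (3) hold for all these $O(n)$ families. Then $\mathbb P(\mathcal G)\ge1-1/n$. On $\mathcal G$, the true matrix passes all its tests if $C_1$ is large enough.

### A.2 Two nearby low-rank matrices

For $M,M'\in\mathcal M$, put $E=M'-M$ and $\bar e=\|E\|_F/n$. For a vertex $z$, let $e(z)$ be the Euclidean norm of the corresponding row or column of $E$, divided by $\sqrt n$. Below, $i$ always denotes a row and $j$ a column.

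**Lemma 7.** *Suppose that $\bar e\le1/(4\chi)$. For each row $i$, there are $\alpha_i\ge0$ and vectors $f_i,f'_i$ in the row spaces of $M,M'$, respectively, such that*
$$\|f_i\|_2=\sqrt n,\qquad\|f_i\|_\infty\le\chi,\qquad\|f'_i\|_2\le2\sqrt n,\qquad|\alpha_i-e(i)|\le2\chi\bar e,$$
*and, for every column $j$,*
$$|E_{ij}-\alpha_if_i(j)|\le2\chi e(j),\qquad|f'_i(j)-f_i(j)|\le\chi e(j).$$
*In particular, $\|E\|_\infty\lesssim\max_ze(z)$.*

*Proof.* Let $M=U\Sigma V^\top$ be the thin SVD. Since $\|E\|\le n/(4\chi)$, Weyl's inequality shows that $M$ and $M'$ have the same rank. It also shows that $B=U^\top M'V$ satisfies $\|B^{-1}\|\le2\chi/n$. The rows of $U^\top M'$ therefore span the row space of $M'$, and
$$M'_{i,:}=\beta_i^\top U^\top M',\qquad\beta_i^\top=M'_{i,:}VB^{-1},\qquad\|\beta_i\|_2\le2\chi/\sqrt n .$$
Thus $E_{i,:}=(\beta_i^\top U^\top M-M_{i,:})+\beta_i^\top U^\top E$. The first term lies in the row space of $M$; write it as $\alpha_if_i$ with $\|f_i\|_2=\sqrt n$. The second term has $j$-th coordinate at most $2\chi e(j)$ in absolute value, and norm at most $2\chi\bar e\sqrt n$.

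Finally, write $f_i=\zeta_i^\top M$ with $\|\zeta_i\|_2\le\chi/\sqrt n$, and set $f'_i=\zeta_i^\top M'$. The remaining bounds follow from the Cauchy–Schwarz inequality and $\bar e\le\max_ze(z)$. ∎

## B Statement and proofs of the main results

The following two theorems are more precise versions of Theorem 1. They are proved in Appendices D and E. Theorem 3 is also proved in Appendix D.

**Theorem 8.** *For every $L\ge0$, we have $\mathcal R\ge\frac14\min\{1,\Phi_L/\Lambda^{L+1}\}$, already for the instances of Theorem 1(ii).*

**Theorem 9.** *On $\mathcal G$, we have $\|\widehat M-M\|_F/n\lesssim\varepsilon\sqrt{\log n}$. If moreover $\Lambda\varepsilon\le1$, then for all integers $L\ge0$ and $m\ge1$,*
$$\|\widehat M-M\|_\infty\lesssim n^{1/m}\Lambda^{m+L+2}\max\{\sigma^L\varepsilon,\ \sqrt n\,\varepsilon^{L+2}\}.$$

*Proof of Theorem 1.* Put $\lambda=\sqrt{\log n\log\log n}$ and $m=\lceil\log n/\lambda\rceil$. Then $n^{1/m}$ and $\Lambda^m$ are both $e^{O(\lambda)}$.

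If $\varepsilon\ge e^{-\lambda}$, use Theorem 8 with $L=0$, the trivial bound $\|\widehat M-M\|_\infty\le2$, and $\Phi\ge\Phi_0=\varepsilon$.

Otherwise $d\ge e^{2\lambda}$, so $L=\lfloor\log n/\log d\rfloor\le m$. The sequence $(\Phi_h)$ is increasing for $h\le L$ and non-increasing for $h\ge L+1$. Hence
$$\Phi=\max\{\Phi_L,\Phi_{L+1}\}=\max\{\sigma^L\varepsilon,\sqrt n\,\varepsilon^{L+2}\}.$$
Apply Theorem 8 with $L$ and $L+1$, and Theorem 9 with $L$ and $m$. ∎

*Proof of Corollary 2.* Let $x_L=\varepsilon\min\{\sigma^L,n^{1/(2L+2)}\}$, so that $\max_Lx_L^2=T^\star/T$. If $x_L\le1$ then $\Phi_L\le x_L$, and if $x_L\ge1$ then $\Phi_L\ge x_L$.

If $T\ge\Gamma^4T^\star$, it follows that $\Phi\le\Gamma^{-2}$, and Theorem 1 applies.

If $T\le T^\star/\Gamma^2$, some $L$ has $\Phi_L\ge x_L\ge\Gamma$. As $\varepsilon\le1$, this gives $n^{1/(2L+2)}\ge\Gamma$. So $L+1\le m$, with $m$ as above, and $\Lambda^{L+1}\le\Gamma$. Theorem 8 gives $\mathcal R\ge1/4$. ∎

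*Proof of Corollary 4.* Take $L=\lceil0.6\sqrt{\log n}\rceil$ in Theorem 3. Then $d^{L+1}\le n^{0.3}e^{\sqrt{\log n}}\le n^{0.31}$, and
$$2^L\varepsilon\ge\exp\big((0.6\log2-0.25)\sqrt{\log n}\big)\ge\Lambda .\qquad∎$$

*Proof of Corollary 5.* The instances of Corollary 4 have rewards $\pm2$, and $M$ has rank one and singular value at least $n/4$ (Appendix D). On the state space $[n]\times\{\pm1\}$, define
$$P_{(i,\varsigma),(j,\varsigma')}=\frac{1+\varsigma\varsigma'M_{ij}/2}{2n}.$$
This matrix is doubly stochastic, with nonzero singular values $1$ and $\|M\|/(2n)\in[1/8,1/2]$. So $P\in\mathcal P$.

Consider an observation $(i,j,y)$ with $j$ uniform, and a fair sign $\varsigma$. Then $(j,\varsigma y/2)$ has the law of a transition from $(i,\varsigma)$. The collectors of Theorem 3 thus define collectors in Model II, whose transition counts can be generated from the pooled reward data. Since $M_{ij}=4nP_{(i,1),(j,1)}-2$, an error of $1/(20n)$ on $P$ would give an error of $1/5$ on $M$. This contradicts Corollary 4. ∎

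## C Stopping rules for a single vertex

In Appendices C and D, we set $\gamma=1/(\sigma-1)\le1/2$ and $\ell=\log^2n$, so that $\Lambda=\ell^3$. The reward of entry $(i,j)$ is $\varsigma/\gamma$, where the sign $\varsigma\in\{\pm1\}$ has probability $(1+\gamma\varsigma M_{ij})/2$. The noise is centered and bounded by $\sigma$. A quantity is *negligible* if it is at most $n^{O(1)}e^{-c\ell}$.

### C.1 Constructing a rule from its densities

Consider a vertex whose value $v\in[-1,1]$ has density $\pi$. Let $I$ be a nonempty set of *partners* on the opposite side, with fixed values $u\in[-1,1]^I$. A *draw* picks $i\in I$ uniformly, samples the entry with mean $u_iv$, and returns the *mark* $x=(i,\varsigma)$.

Put $b(x)=\gamma\varsigma u_i$. With respect to the uniform probability measure, $k$ marks $\mathbf x=(x_1,\dots,x_k)$ have density and score
$$p_k(v,\mathbf x)=\prod_{j=1}^k(1+b(x_j)v),\qquad S_k=\partial_v\log p_k=\sum_{j=1}^k\frac{b(x_j)}{1+b(x_j)v}.$$
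Note that $|S_k|\le k$. We describe a multiset by the symmetric density of a uniformly random ordering of it. One more draw acts on symmetric joint densities of $(v,\mathbf x)$ through
$$(\mathcal Aq)(v,\mathbf x)=\frac1k\sum_{j=1}^k(1+b(x_j)v)\,q(v,\mathbf x_{-j}),$$
where $\mathbf x_{-j}$ omits $x_j$. The operator $\mathcal A$ is an $L^1$ contraction, and $\mathcal A(fp_{k-1})=fp_k$ for any function $f$ of $v$.

Fix an integer $K$ with $\ell\le K\le n^{O(1)}$. A *rule* makes between $K$ and $3K$ draws. From the $K$-th draw on, it stops with a probability that depends on $v$ and on the multiset of marks.

Let $\rho$ be the distribution on $\{K,\dots,3K\}$ with $\rho_k\propto e^{-\ell|k-2K|/K}$, extended by zero. Set
$$\bar\rho_k=\sum_{j>k}\rho_j,\qquad c_k=(k+1)\rho_{k+1}.$$
The number $c_{K-1}$ is negligible. So are $\rho_k,\bar\rho_k,c_{k-1},c_k$ for $k>5K/2$. For $K\le k\le5K/2$,
$$|c_k-c_{k-1}|\le7\ell\rho_k,\qquad c_k\le9\ell\bar\rho_k.\tag{4}$$
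The first bound follows from $|\rho_{k+1}/\rho_k-1|\le2\ell/K$. The second holds because the first $\lceil K/\ell\rceil$ terms of $\bar\rho_k$ are each at least $\rho_{k+1}/e$.

**Lemma 10.** *For $K-1\le k\le3K$, let $h_k(v,\mathbf x)$ be symmetric in $\mathbf x$, with $\|h_k\|_1\le n^{O(1)}$. Define*
$$q_k=\bar\rho_k\pi p_k+c_kh_k,\qquad s_k=\mathcal Aq_{k-1}-q_k=\rho_k\pi p_k+c_{k-1}\mathcal Ah_{k-1}-c_kh_k .$$
*Suppose that the negative parts of $q_k$ and $s_k$ have negligible $L^1$ norm for $K\le k\le5K/2$. Then there is a rule under which the joint density of $v$ and the final multiset is within negligible $L^1$ distance of $(s_k)_{K\le k\le3K}$.*

*Proof.* For $k>5K/2$, the functions $q_k,s_k$ themselves have negligible norm. After $k$ draws, stop with probability $s_k^+/(s_k^++q_k^+)$, with the convention $0/0=1$. Since $q_{3K}=0$, this is a rule.

Let $\tilde s_k$ and $\tilde q_k$ be its densities of stopping and continuing after $k$ draws. They split $\mathcal A\tilde q_{k-1}$ in the proportions $s_k^+:q_k^+$. Hence
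$$\|\tilde s_k-s_k^+\|_1+\|\tilde q_k-q_k^+\|_1=\|\mathcal A\tilde q_{k-1}-s_k^+-q_k^+\|_1 .$$
Using $\mathcal Aq_{k-1}=s_k+q_k$, we get
$$\|\tilde s_k-s_k\|_1+\|\tilde q_k-q_k\|_1\le\|\tilde q_{k-1}-q_{k-1}\|_1+2\|s_k^-\|_1+2\|q_k^-\|_1 .$$
Sum over $k$. The initial error is negligible, because $\tilde q_{K-1}=\pi p_{K-1}=q_{K-1}-c_{K-1}h_{K-1}$. ∎

### C.2 Hiding a change of prior

In the next two lemmas, $\kappa=\gamma\sqrt{K\ell}$, and $c$ is a small enough constant.

**Lemma 11.** *Fix $u$. Let $\pi^0,\pi^1$ be densities with $\pi^1\ge1/4$ and $\|\pi^1-\pi^0\|_\infty\le\Delta$, where $\Delta(1+\kappa)\le c/\ell$. Under the prior $\pi^0$, let the number of draws be independent of everything else, with law $\rho$. There is a rule under the prior $\pi^1$ that produces the same law of the multiset, up to negligible total variation.*

*Proof.* Let $g=\pi^1-\pi^0$ and $G(v)=\int_{-1}^vg$. Then $G(\pm1)=0$ and $|G|\le\Delta$. In Lemma 10, take $\pi=\pi^1$ and
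$$h_k=-\partial_v(Gp_k)=-p_k(g+GS_k).$$
We have $\mathcal A(p_{k-1}S_{k-1})=\frac{k-1}kp_kS_k$ and $c_{k-1}/k=\rho_k$. Therefore
$$s_k=p_k\big[\rho_k(\pi^1+GS_k)+(c_k-c_{k-1})(g+GS_k)\big].$$
Since $\int p_k(g+GS_k)\,dv=\int\partial_v(Gp_k)\,dv=0$, it follows that
$$\int s_k\,dv=\rho_k\int(\pi^1-g)p_k\,dv=\rho_k\int\pi^0p_k\,dv .$$
This is the required law of the multiset.

It remains to check positivity. Under $p_k(v,\cdot)$, the score is a sum of $k\le3K$ independent centered terms bounded by $2\gamma$. By Hoeffding's inequality, $|S_k|\le\kappa$ except with negligible probability. When $|S_k|\le\kappa$, we have $|g|+|GS_k|\le c/\ell$, and (4) gives $q_k,s_k\ge0$. In all cases $|q_k|+|s_k|\le n^{O(1)}p_k$. So the negative parts are negligible. ∎

### C.3 Hiding a change of partners

**Lemma 12.** *Let $\pi\equiv1/2$ and $\kappa\le c/\ell$. Let $u^0,u^1\in[-1,1]^I$ satisfy $\|u^1-u^0\|_\infty\le\Delta$. There are densities $\pi^0_{\mathbf x},\pi^1_{\mathbf x}\ge1/4$, indexed by multisets, with*
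$$\|\pi^1_{\mathbf x}-\pi^0_{\mathbf x}\|_\infty\le C\ell\kappa\Delta,$$
*and with the following property. For each $\theta\in\{0,1\}$, under the partner values $u^\theta$, some rule depending only on $u^\theta$ produces the following joint law, up to negligible total variation: the number of marks has law $\rho$, the marks are independent and uniform, and $v$ has conditional density $\pi^\theta_{\mathbf x}$.*

*Proof.* **The identity.** Let $G(w)=(w-\mathrm{sign}\,w)/2$ on $[-1,1]$. Then $\int G=0$, and integration by parts gives
$$\int Gf'=f(0)-\tfrac12\int f\tag{5}$$
for smooth $f$. We omit $\theta$ and $\mathbf x$ from the notation. In Lemma 10, take
$$h_k(v)=\frac{3v}2\int G(w)p_k(w)\,dw .$$
Writing $1+bv=(1+bw)+b(v-w)$, we find
$$\mathcal Ah_{k-1}(v)=\frac{3v}2\int G(w)\Big[p_k(w)+\frac{v-w}kp_k'(w)\Big]dw .$$
Thus $s_k=\rho_k\mathcal T_kp_k$, where $\mathcal T_k$ is the linear map
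$$\mathcal T_kf(v)=\frac{f(v)}2+\frac{3v}2\int G(w)\Big[(v-w)f'(w)+\frac{c_{k-1}-c_k}{\rho_k}f(w)\Big]dw .$$
We have $\int v\,dv=0$ and $\int\frac32v^2\,dv=1$. With (5), this gives $\int\mathcal T_kf=f(0)$. Since $p_k(0)=1$, we obtain $\int s_k\,dv=\rho_k$. Under $(s_k)$, the marks are therefore uniform, whatever the partner values.

Moreover, $\mathcal T_k1=1/2$. For $k\le5K/2$, (4) gives
$$\|\mathcal T_kf\|_\infty\lesssim\ell\|f'\|_\infty\qquad\text{whenever }f(0)=0.\tag{6}$$

**Typical marks.** Call $\mathbf x$ *good* if $k\le5K/2$ and
$$\Big|\sum_jb^0(x_j)\Big|\le2\kappa,\qquad\Big|\sum_jb^1(x_j)\Big|\le2\kappa,\qquad\Big|\sum_j(b^1-b^0)(x_j)\Big|\le2\kappa\Delta .$$
Under $p_k^\theta(w,\cdot)$, for any $\theta$ and $w$, the means of these sums are bounded by $k\gamma^2$, $k\gamma^2$ and $k\gamma^2\Delta$. Also $k\gamma^2\le3\kappa^2/\ell\le\kappa$. By Hoeffding's inequality, the three bounds fail with negligible probability. Since $|p_k'|\le kp_k$, we have
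$$|q_k|+|s_k|\le n^{O(1)}\Big(p_k(v)+\int p_k(w)\,dw\Big).$$
So the multisets that are not good carry negligible mass, under $|q_k|$, under $|s_k|$, and under the uniform law of the statement.

For $|b|\le\gamma$, the function $b\mapsto b/(1+bw)-b$ vanishes at $0$ and has derivative at most $6\gamma$ in absolute value. For good $\mathbf x$, it follows that, uniformly in $w$,
$$|S_k^\theta(w)|\lesssim\kappa,\qquad|S_k^1(w)-S_k^0(w)|\lesssim\kappa\Delta .$$
As $p_k(w)=\exp\int_0^wS_k$, we deduce that $\|(p_k^\theta)'\|_\infty\lesssim\kappa$ and $\|(p_k^1-p_k^0)'\|_\infty\lesssim\kappa\Delta$. By (6),
$$\|\mathcal T_kp_k^\theta-\tfrac12\|_\infty\le C\ell\kappa\le\tfrac14,\qquad\|\mathcal T_kp_k^1-\mathcal T_kp_k^0\|_\infty\le C\ell\kappa\Delta .$$
In particular, $s_k\ge0$. Since $\int G=0$, we also have $|h_k|\lesssim\kappa$, so $q_k\ge0$ by (4).

Lemma 10 now applies. Take $\pi^\theta_{\mathbf x}=\mathcal T_kp_k^\theta$ for good $\mathbf x$, and $\pi^\theta_{\mathbf x}\equiv1/2$ otherwise. ∎

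## D Lower bounds via a level-by-level coupling

### D.1 The two worlds

Let $M_{ij}=a_ia_j$. The root has value $0$ in world $0$, and value $\Delta_0\in(0,1]$ in world $1$. All other vertices have independent uniform values in $[-1,1]$.

With probability $1-o(1)$, the squared values on each side sum to at least $n/4$. Then $\|M\|\ge n/4$, so $M\in\mathcal M$. Moreover, the row or column of the root is zero in world $0$, and has an entry of absolute value at least $\Delta_0/2$ in world $1$.

An estimator with error less than $\Delta_0/4$ with probability $3/4$ would thus separate the two laws of the pooled data by $1/2-o(1)$ in total variation. To prove that $\mathcal R\ge\Delta_0/4$, it suffices to construct collectors for which this distance is $o(1)$. The collectors may depend on the values, since each choice of values is a separate instance.

### D.2 The exploration phase

In both worlds, the collector starts with a Poisson number of exploration rounds, of mean $(1+1/\ell)T$. Truncating this number to $[T,(1+2/\ell)T]$ changes the law by $o(1)$, so we ignore the truncation. The numbers of samples of the different entries are then independent Poisson variables.

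Fix $1\le L\le\log n$. For $0\le h\le L$, let $I_h$ be the set of vertices at distance $h$ from the root in the exploration graph. Let $J$ be the set of vertices on the side opposite to $I_L$ that belong to none of these levels. Since the graph is bipartite, every sample is of one of three types:

- it joins $I_h$ to $I_{h-1}$, for some $1\le h\le L$;
- it joins $I_L$ to $J$;
- it touches no level.

Set
$$K_h=\lceil6\ell\,(1\vee d^h/n)\rceil\quad(1\le h\le L),\qquad K_{L+1}=\lceil6(d\vee\ell)\rceil .$$
We have $\mathbb E|I_h|\le((1+1/\ell)d)^h\le2d^h$. By Markov's inequality, $|I_h|\le\ell d^h$ for all $h\le L$, with probability $1-o(1)$.

Given the levels up to $h-1$, with $|I_{h-1}|\le\ell d^{h-1}$, a new vertex has a Poisson number of samples toward $I_{h-1}$, of mean at most $2\ell d^h/n$. Similarly, a vertex of $I_L$ has a Poisson number of samples toward $J$, of mean at most $2d$. By Chernoff's bound, with probability $1-o(1)$, all these numbers are at most $K_h$ and $K_{L+1}$, respectively.

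If any of these bounds fails, the collector stops. Otherwise, we condition on the levels and on these numbers, and take them equal in the two worlds. This conditioning is independent of the values. It also leaves the partners independent and uniform. The existing samples from $z\in I_h$ to $I_{h-1}$, and from $z\in I_L$ to $J$, can therefore serve as the first draws of a rule with $K=K_h$ and $K=K_{L+1}$, respectively.

### D.3 Proof of Theorem 8

We may assume that $L$ maximizes $\Phi_L/\Lambda^{L+1}$. Put $\Delta_0=\min\{1,\Phi_L/\Lambda^{L+1}\}$.

If $L=0$, no further rounds are needed. Given the other values, the Kullback–Leibler divergence between the worlds is $O(d\gamma^2\Delta_0^2)=O(\Lambda^{-2})$, and Pinsker's inequality applies.

Let $L\ge1$. By maximality, $\Phi_L\ge\Lambda\Phi_{L-1}$. This forces $d^{L-1}<n$, since otherwise $\Phi_L/\Phi_{L-1}=\varepsilon\le1$. As $d\ge9$, we get $L\le\log n$. It also gives
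$$\sqrt{1\vee d^h/n}\le\sigma/\Lambda\qquad(1\le h\le L).\tag{7}$$

Let $\kappa_h=\gamma\sqrt{K_h\ell}$. By (7), $\kappa_h\lesssim\ell/\Lambda=\ell^{-2}$ for $h\le L$, so Lemma 12 applies at each level. With $C$ as in that lemma, define $\Delta_h=4C\ell\kappa_h\Delta_{h-1}$. Then $\Delta_h/\Delta_{h-1}\le\Lambda\sqrt{1\vee d^h/n}/\sigma$. Since $d^{L-1}<n$,
$$\Delta_L\le\Delta_0\Lambda^L\frac{\sqrt{1\vee d^L/n}}{\sigma^L}=\Delta_0\Lambda^L\frac\varepsilon{\Phi_L}\le\frac\varepsilon\Lambda.\tag{8}$$

**Step 1: The levels $1,\dots,L$.** For $h=1,\dots,L$ and each $z\in I_h$, the collector runs the rule of Lemma 12 with partners $I_{h-1}$ and $K=K_h$. We couple the worlds by induction on $h$. Outside an event of negligible probability, we maintain three properties before level $h$ is processed:

- the multisets obtained at earlier levels coincide;
- the two values of each vertex of $I_{h-1}$ differ by at most $\Delta_{h-1}$;
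- the world-$0$ values on $I_{h-1}$ are functions of these multisets and of the world-$1$ values on $I_0,\dots,I_{h-1}$.

These properties hold for $h=1$. Given the earlier levels, the vertices of $I_h$ have independent uniform values and run independent experiments. By Lemma 12, we can give each $z\in I_h$ the same multiset in both worlds, at a negligible cost in total variation. Its value then has conditional density $\pi_z^\theta\ge1/4$ in world $\theta$, with $\|\pi_z^1-\pi_z^0\|_\infty\le\Delta_h/4$.

If $h<L$, couple the two values by their quantiles. The distribution functions differ by at most $\Delta_h/4$ and have slope at least $1/4$. So the values differ by at most $\Delta_h$, and each determines the other. This restores the three properties.

If $h=L$, we do not reveal the values.

**Step 2: The samples leaving the last level.** Give all vertices outside the levels the same values in both worlds. The samples that touch no level can then be taken equal. If $J$ is empty, we are done.

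Otherwise, given everything revealed so far, the values on $I_L$ are independent with densities $\pi_z^\theta$. By the third property, the collector of world $1$ can compute both $\pi_z^0$ and $\pi_z^1$. By (8),
$$\Delta_L(1+\kappa_{L+1})\lesssim\frac\varepsilon\Lambda\cdot\frac\ell\varepsilon=\ell^{-2}.$$
So Lemma 11 applies to each $z\in I_L$, with partners $J$ and $K=K_{L+1}$. The collectors run the two rules of that lemma. The resulting multisets can be coupled to coincide, except with negligible probability.

All the pooled data now coincide with probability $1-o(1)$. Finally, (7) gives $\ell\le K_h\le\sigma^2\le d$ for $h\le L$, and hence $K_{L+1}=O(d)$. Each vertex runs at most two rules, so the total number of rounds is $O(nd)=O(T)$. ∎

### D.4 Proof of Theorem 3

Let $\Delta_0=\min\{1,\gamma^{-L}\varepsilon/\Lambda\}$. Choose the root to be a row if $L$ is even and a column if $L$ is odd, so that $I_L$ consists of rows. The hypothesis implies $L\le\log n$, and we use the exploration phase of Section D.2.

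The probability that some vertex of some $I_h$ has two samples toward $I_{h-1}$ is at most
$$o(1)+\sum_{h\le L}n(2\ell d^h/n)^2=o(1).$$
We may therefore assume that each has exactly one.

In Step 1, the collector now adds nothing. Since the uniform prior has mean zero, the single mark $x$ of a vertex is uniform in both worlds. The conditional density of its value is $(1+b^\theta(x)v)/2\ge1/4$. These two densities differ by at most $\gamma\Delta_{h-1}/2$, and their distribution functions by at most $\gamma\Delta_{h-1}/4$. The induction of Step 1 thus holds with $\Delta_h=\gamma\Delta_{h-1}$. In particular $\Delta_L\le\varepsilon/\Lambda$, and Step 2 applies unchanged.

Step 2 uses at most $3K_{L+1}|I_L|\le C\ell^2d^{L+1}\le n^{1/3}$ rounds. In these rounds, draw the column uniformly from all columns, and halt if it falls outside $J$. This changes the process with probability at most $n^{1/3}\sum_{h<L}|I_h|/n=o(1)$. ∎

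## E Row-wise and entry-wise errors of the estimator

We work on $\mathcal G$, and use the notation of Section A.2 with $M'=\widehat M$.

### E.1 Bounding the Frobenius error

Since $M$ passes all its tests, the squared loss of $\widehat M$ is at most that of $M$. Hence $\sum_tE_t^2\le2\sum_tE_t\xi_t$. Inequality (2) for (F1) gives $\sum_tE_t^2\lesssim\sigma^2n\log n$. Then (3) gives
$$\bar e\lesssim\varepsilon\sqrt{\log n}.\tag{9}$$
This is the first claim of Theorem 9. From now on, assume that $\Lambda\varepsilon\le1$, so that Lemma 7 applies.

### E.2 Bounding the level sets

Define
$$N(\eta)=|\{z:e(z)>\eta\}|,\qquad\mathcal E(\eta)=\sup_{s\ge\eta}s\sqrt{N(s)} .$$
The function $\mathcal E$ is non-increasing. Since $\sum_ze(z)^2=2n\bar e^2$, (9) gives
$$\mathcal E(0)\le\Lambda\sqrt n\,\varepsilon.\tag{10}$$

**Lemma 13.** *For every $\eta\ge\Lambda^2\varepsilon$,*
$$\eta\sqrt{N(\eta)}\le\Lambda\varepsilon\max\Big\{\sqrt{N(\eta/\Lambda)},\ \mathcal E\Big(\frac\eta{\Lambda\sigma}\Big)\Big\}.$$

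*Proof.* We may assume that $N(\eta)\ge1$, so that $\eta\le2$. By symmetry, we may also assume that the set of rows $I=\{i:e(i)>\eta\}$ has $|I|\ge N(\eta)/2$. Let $J=\{j:e(j)>\eta/\Lambda\}$, a set of columns. Then $|I|+|J|\le N(\eta/\Lambda)$.

With $f_i,f_i'$ from Lemma 7, define
$$W_{ij}=\mathbf 1_{\{i\in I,\,j\notin J\}}\phi(f_i(j)),\qquad W'_{ij}=\mathbf 1_{\{i\in I,\,j\notin J\}}\phi(f'_i(j)),\qquad Z=\sum_t|W_t| .$$
These are the weights of a test for $M$ and of a test for $\widehat M$.

**Step 1: The test has enough samples.** Since $\|f_i\|_2^2=n$ and $\|f_i\|_\infty\le\chi$, at least $3n/(4\chi^2)$ columns have $|f_i(j)|\ge1/2$. By (9), $|J|\le n\bar e^2\Lambda^2/\eta^2=o(n)$. Hence $\|W\|_F^2\gtrsim n|I|$, and (3) for (F2) gives
$$dN(\eta)\lesssim Z+N(\eta/\Lambda)\log n .$$
If the second term on the right is the larger, the lemma follows from $\eta\le2$ and $d^{-1/2}\le\varepsilon$. We may therefore assume that
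$$Z\gtrsim dN(\eta)\ge d.\tag{11}$$

**Step 2: The two weights are close.** Let $i\in I$ and $j\notin J$. Then $|f'_i(j)-f_i(j)|\le\chi e(j)\le2\chi/\Lambda\le1/(16D)$.

If $|f_i(j)|\le1/4$, both weights are at most $(3/4)^D\le T^{-4}$ in absolute value.

If $|f_i(j)|>1/4$, the weights have the same sign, and $W'_{ij}/W_{ij}$ lies between $(1-4\chi e(j))^D$ and $(1+4\chi e(j))^D$. This ratio is within $8D\chi e(j)\le1/2$ of $1$.

In both cases,
$$|W'_{ij}-W_{ij}|\le8D\chi e(j)|W_{ij}|+2T^{-4}.\tag{12}$$

**Step 3: The test detects the error.** For $i\in I$, we have $\alpha_i\ge\eta-2\chi\bar e\ge\eta/2$. Suppose that $j\notin J$ and $|f_i(j)|>1/4$. By Lemma 7, $E_{ij}$ has the sign of $f_i(j)$, and $|E_{ij}|\ge\eta/8-2\chi\eta/\Lambda\ge\eta/10$. With Step 2 and $\tau\le T^2$, this gives
$$\frac{\eta Z}{20}-O(T^{-2})\le\sum_tW'_tE_t=-\sum_tW'_t(y_t-\widehat M_t)+\sum_tW_t\xi_t+\sum_t(W'_t-W_t)\xi_t.\tag{13}$$
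Both $\widehat M$ and $M$ pass their tests. Also $\sum_t|W'_t|\le2Z+1$ and $Z\gtrsim1$. By (1), the first two sums on the right of (13) are therefore
$$O\big(\sigma\sqrt{N(\eta/\Lambda)Z\log n}\big).$$

**Step 4: The last sum.** Put $s_0=\eta/(\Lambda\sigma)$. By (12) and $|\xi_t|\le\sigma$, the columns with $e(j)\le s_0$ contribute at most
$$8D\chi\eta Z/\Lambda+2\sigma T^{-2}\le\eta Z/40+2\sigma T^{-2}.$$

Split the other columns outside $J$ into the sets $J_s=\{j\notin J:s<e(j)\le2s\}$, for $s=s_0,2s_0,4s_0,\dots$ smaller than $\eta/\Lambda$. There are $O(\log n)$ such sets. The restriction of $W'-W$ to $I\times J_s$ belongs to (F3), with $k=|I|+|J_s|\le N(s)$. By (2) and (12), its contribution is at most
$$C\sigma\sqrt{N(s)(1+D^2s^2Z)\log n}\ \lesssim\ \sigma(\log n)^{3/2}\sqrt Z\,\mathcal E(s_0).$$
Here we used $s\ge\varepsilon/\sigma=d^{-1/2}$, which with (11) gives $s^2Z\gtrsim1$.

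Substituting these bounds in (13) and dividing by $\sqrt Z$, we obtain
$$\eta\sqrt Z\lesssim\sigma(\log n)^{5/2}\big(\sqrt{N(\eta/\Lambda)}+\mathcal E(s_0)\big).$$
The lemma follows from (11) and $\sigma/\sqrt d=\varepsilon$. ∎

### E.3 Bounding the entry-wise error

*Proof of Theorem 9.* Let $\eta_*=n^{1/m}\Lambda^2\varepsilon$ and $\eta\ge\eta_*$. Apply Lemma 13 at every level $s\ge\eta$, and use $\sqrt{N(s/\Lambda)}\le(\Lambda/s)\,\mathcal E(s/\Lambda)$. This gives
$$\mathcal E(\eta)\le\max\Big\{n^{-1/m}\,\mathcal E\Big(\frac\eta\Lambda\Big),\ \Lambda\varepsilon\,\mathcal E\Big(\frac\eta{\Lambda\sigma}\Big)\Big\}.\tag{14}$$

Start from $\eta_0=\eta_*\Lambda^{m+L}\sigma^L$ and iterate (14), each time following the larger term. Stop when the first term has been used $m$ times or the second has been used $L+1$ times. Before each application, the first has been used at most $m-1$ times and the second at most $L$ times, so the current level is at least $\eta_*$. Both factors in (14) are at most $1$. By (10),
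$$\mathcal E(\eta_0)\le\Lambda\sqrt n\,\varepsilon\,\max\{n^{-1},(\Lambda\varepsilon)^{L+1}\}.$$

By the definition of $\mathcal E$, we have $\max_ze(z)\le\max\{\eta_0,\mathcal E(\eta_0)\}$. Therefore
$$\max_ze(z)\le n^{1/m}\Lambda^{m+L+2}\max\{\sigma^L\varepsilon,\ \sqrt n\,\varepsilon^{L+2}\}.$$
Lemma 7 gives $\|\widehat M-M\|_\infty\lesssim\max_ze(z)$, which completes the proof. ∎
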